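# A SHORT PROOF OF THE UNIFORM CONVERGENCE ON COMPACT SETS OF VALUE ITERATION POLICIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The setting is a discounted Markov decision process on Borel spaces, with a nonnegative, lower semicontinuous, inf-compact cost, a strongly continuous transition law, a policy of finite cost, and a unique stationary optimal policy. Cruz-Suárez and Montes-de-Oca showed that, under further continuity and compactness conditions, the value iteration minimizers converge to the optimal policy uniformly on compact sets. Their theorem is proved here by one application of Cantor's intersection theorem. The compactness conditions are kept, while the further continuity conditions on the cost, the value functions and their integrals are reduced to upper semicontinuity of the optimal value function. Two examples show that neither remaining hypothesis can simply be omitted.

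## 1. Introduction

The subject of this note is value iteration for discounted Markov decision processes (MDPs) on Borel spaces, with nonnegative costs that need not be bounded. The standard hypotheses of [7] are in force, and the stationary optimal policy $f^*$ is supposed to be unique.

Write $V^*$ for the optimal value function. At step $n$, value iteration minimizes a function $G_n(x,\cdot)$ over the admissible actions, and produces a minimum $V_n(x)$ and a minimizer $f_n(x)$. Cruz-Suárez and Montes-de-Oca [3, Theorem (3.41)] proved that $f_n\to f^*$ uniformly on compact sets, under a list of continuity conditions and any one of three compactness conditions. The aim here is a simpler proof, which also needs fewer hypotheses (see Theorem (3.5) below).

The idea is the following. Both $f_n(x)$ and $f^*(x)$ pass the test
$$G_n(x,a)\le V^*(x).$$
The test becomes stricter as $n$ grows, and only $f^*(x)$ passes it for every $n$. So consider the *pairs* of actions, at least $\varepsilon$ apart, that pass the $n$th test at a common state of a given compact set. These form a decreasing sequence of compact sets with empty intersection, and one of the sets must therefore be empty.

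The proof in [3] goes through four intermediate results:

- upper semicontinuity of an auxiliary multifunction;
- continuity of $f^*$;
- uniform convergence of $G_n$ on compact sets, by Dini's theorem;
- a uniform estimate showing that almost optimal actions are close to $f^*$.

None of them is needed here. The only step in common is the elementary confinement of the relevant state-action pairs to a compact set, which is proved in Lemma (3.4).

Some earlier work should be mentioned. For strictly concave reward problems on Euclidean spaces, Stokey and Lucas [11] obtain pointwise convergence of the policies, and uniform convergence when the state space is compact. At a fixed state, the optimality of limit points of $\{f_n(x)\}$ goes back to Schäl [10] and to Bertsekas [1], who uses nested compact level sets of $G_n(x,\cdot)$. A particularly short fixed-state argument, based on monotonicity and lower semicontinuity, is that of Feinberg and Lewis [5, Lemma 3.7]. Letting the state vary in that argument gives $f_n(x_n)\to f^*(x)$ whenever $x_n\to x$. Two more steps then lead to uniform convergence: the continuity of $f^*$, and the passage from convergence along sequences to convergence on compact sets. Continuity of optimal policies is studied in [9], and the stability of parametric solution sets in [2].

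The ingredients of the present proof are classical. Discarding actions by comparison with a bound on $V^*$ is the idea of MacQueen's test [8], and measuring level sets by their diameter comes from Furi and Vignoli [6]. The contribution is to apply the nested set argument to pairs of actions, with the state as a variable. Then $f^*$ does not occur in the definition of the sets, so no regularity of $f^*$ has to be established, and uniformity in the state is immediate.

Section 2 fixes the model, and Section 3 proves the theorem. Section 4 tests the hypotheses on examples. Section 5 treats pointwise convergence.

## 2. Preliminaries

Let $(X,A,\{A(x):x\in X\},Q,c)$ be a Markov decision model as in [7]. The state space $X$ and the action space $A$ are Borel spaces, and $d$ is the metric of $A$. The admissible sets $A(x)\subset A$ are nonempty Borel sets, and $\mathbb K:=\{(x,a): x\in X,\ a\in A(x)\}$. The transition law $Q$ is a stochastic kernel on $X$ given $\mathbb K$, and $c:\mathbb K\to\mathbb R$ is the cost. Stationary policies are identified with the set $\mathbb F$ of measurable maps $f:X\to A$ with $f(x)\in A(x)$ for all $x$. For a discount factor $\alpha\in(0,1)$ and a policy $\pi$, put
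$$V(\pi,x):=E^\pi_x\sum_{t=0}^\infty\alpha^tc(x_t,a_t),\qquad V^*(x):=\inf_\pi V(\pi,x).$$

**Assumption (2.1).**

a. The cost $c$ is nonnegative and lower semicontinuous (l.s.c.) on $\mathbb K$, and $\{a\in A(x):c(x,a)\le s\}$ is compact for all $x\in X$ and $s\in\mathbb R$.

b. For every bounded measurable $u:X\to\mathbb R$, the function $\int u(y)\,Q(dy\mid\cdot,\cdot)$ is continuous on $\mathbb K$.

c. Some policy has finite cost from every initial state. In particular, $V^*$ is finite.

**Definition (2.2).** Starting from $V_0:=0$, define for $n\ge1$
$$G_n(x,a):=c(x,a)+\alpha\int V_{n-1}(y)\,Q(dy\mid x,a),\qquad V_n(x):=\min_{a\in A(x)}G_n(x,a),$$
and let
$$G(x,a):=c(x,a)+\alpha\int V^*(y)\,Q(dy\mid x,a).$$

The only result taken from MDP theory is the textbook theorem that defines $f_n$ and $f^*$. It says nothing about the convergence of minimizers.

**Lemma (2.3)** ([7], Section 4.2, in particular Theorem 4.2.3). *Let Assumption (2.1) hold.*

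a. *Each $V_n$ is measurable, there is $f_n\in\mathbb F$ with $V_n(x)=G_n(x,f_n(x))$ for all $x$, and $V_n\uparrow V^*$ pointwise.*

b. *There is $f^*\in\mathbb F$ with $V^*(x)=\min_{a\in A(x)}G(x,a)=G(x,f^*(x))$ for all $x$, and $f^*$ is optimal.*

**Assumption (2.4).** Only one $f^*\in\mathbb F$ satisfies Lemma (2.3b).

The minimizers $f_n$ need not be unique, and any choice of them is allowed.

**Remark (2.5).** Under Assumptions (2.1) and (2.4), three facts are immediate.

a. $c\le G_n\uparrow G$ on $\mathbb K$, by monotone convergence.

b. $G_n$ is l.s.c., being the supremum over $k$ of the l.s.c. functions $c+\alpha\int\min\{V_{n-1},k\}\,dQ$.

c. If $G(x,a)\le V^*(x)$, then $a=f^*(x)$. Otherwise, changing the value of $f^*$ at the single point $x$ to $a$ would contradict Assumption (2.4).

The multifunction $x\mapsto A(x)$ is called *upper semicontinuous* (u.s.c.) if $\{x:A(x)\cap F\ne\emptyset\}$ is closed for every closed $F\subset A$.

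## 3. Uniform Convergence on Compact Sets

**Assumption (3.1).** The function $V^*$ is upper semicontinuous.

**Assumption (3.2).** At least one of the following holds.

a. $A$ is compact, and $x\mapsto A(x)$ is u.s.c. and closed-valued.

b. $x\mapsto A(x)$ is u.s.c. and compact-valued.

c. The cost is strictly unbounded: there are compact sets $X_m\uparrow X$ and $A_m\uparrow A$ such that $\Lambda_m:=X_m\times A_m\subset\mathbb K$ and $\inf_{\mathbb K\setminus\Lambda_m}c\to\infty$.

**Remark (3.3).** Theorem (3.41) of [3] assumes (2.1), (2.4) and (3.2). It also assumes that $x\mapsto A(x)$ is u.s.c. and closed-valued in all three cases, and that $c$, $V_n$, $V^*$, $\int V_n\,dQ$ and $\int V^*dQ$ are finite and continuous. These conditions include Assumption (3.1), so Theorem (3.5) below contains that theorem.

**Lemma (3.4).** *Let Assumptions (2.1), (3.1) and (3.2) hold, and let $C\subset X$ be compact. Then some compact set $H\subset\mathbb K$ contains every $(x,a)\in\mathbb K$ with $x\in C$ and $c(x,a)\le V^*(x)$.*

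**Proof.** In case (c), the finite u.s.c. function $V^*$ has an upper bound $L$ on $C$. Take $H:=\Lambda_m$, with $m$ so large that $c>L$ on $\mathbb K\setminus\Lambda_m$.

Case (a) is contained in case (b). In case (b), take $H:=\{(x,a)\in\mathbb K:x\in C\}$. To check compactness, let $(x_k,a_k)\in H$, and assume after passing to a subsequence that $x_k\to x\in C$. For each $\eta>0$, the closed set $\{a:d(a,A(x))\ge\eta\}$ misses $A(x)$, so it misses $A(x_k)$ for large $k$. Thus $d(a_k,A(x))\to0$. As $A(x)$ is compact, a subsequence of $\{a_k\}$ converges to a point of $A(x)$. $\square$

**Theorem (3.5).** *Let Assumptions (2.1), (2.4), (3.1) and (3.2) hold. Then $f_n\to f^*$ uniformly on every compact subset of $X$.*

**Proof.** Fix a compact set $C\subset X$ and $\varepsilon>0$, and take $H$ from Lemma (3.4). Put
$$D_n:=\{(x,a)\in H:\ G_n(x,a)\le V^*(x)\},$$
$$E_n:=\{(x,a,b):\ (x,a)\in D_n,\ (x,b)\in D_n,\ d(a,b)\ge\varepsilon\}.$$
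Since $G_n-V^*$ is l.s.c., $D_n$ is compact. So is $E_n$, which is a copy of a closed subset of $D_n\times D_n$. Both sequences decrease, because $G_n$ increases.

A point $(x,a,b)$ lying in every $E_n$ would satisfy $G(x,a)\le V^*(x)$ and $G(x,b)\le V^*(x)$. By Remark (2.5c), this gives $a=f^*(x)=b$, contrary to $d(a,b)\ge\varepsilon$. By Cantor's intersection theorem, there is $N$ such that $E_n=\emptyset$ for all $n\ge N$.

Now let $x\in C$ and $n\ge N$. Then
$$G_n(x,f_n(x))\le G_n(x,f^*(x))\le G(x,f^*(x))=V^*(x).$$
Since $c\le G_n$, both $(x,f_n(x))$ and $(x,f^*(x))$ lie in $H$, and hence in $D_n$. As $E_n$ is empty, $d(f_n(x),f^*(x))<\varepsilon$. $\square$

**Remark (3.6).**

a. Assumption (3.2) was used only to obtain the set $H$, so it may be replaced by the conclusion of Lemma (3.4). Given Assumption (3.1), it suffices for instance that $\{(x,a)\in\mathbb K:x\in C,\ c(x,a)\le s\}$ be compact for all compact $C$ and all real $s$. This is the $\mathbb K$-inf-compactness of [4].

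b. The continuity of $f^*$, which is a step of the proof in [3], is now a by-product. The graph of $f^*$ over $C$ is the compact set $(C\times A)\cap\bigcap_nD_n$. Hence $f^*$ is continuous on each compact set, and therefore on the metric space $X$.

## 4. Examples

The first example is an application of Remark (3.6a).

**Example (4.1).** Take the nonlinear system of [3, Example (4.15)], in which $X=A=A(x)=\mathbb R$,
$$x_{t+1}=x_t+a_t^2+\xi_t,\qquad c(x,a)=e^x+2a^4+a+1.$$
The $\xi_t$ are i.i.d. with a continuous density, and $\alpha Ee^{\xi_0}<1$. Assumptions (2.1) and (2.4) and the continuity of $V^*$ are checked in [3]. The cost is also said there to be strictly unbounded, but it is not, since $c(x,0)\le2$ for all $x\le0$. The uniform convergence on compact sets claimed in [3] holds nevertheless. Indeed, $c(x,a)\ge2a^4+a+1$, so $H=C\times[-r,r]$ satisfies the conclusion of Lemma (3.4) for large $r$.

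The next two examples show that neither (3.1) nor (3.2) can be deleted from Theorem (3.5). In both,
$$\alpha=\tfrac12,\qquad C=\{0,1,\tfrac12,\tfrac13,\dots\},\qquad X=C\cup\{2,3\}\subset\mathbb R,$$
and the actions are integers. The states $2$ and $3$ are absorbing and admit only the action $0$, at costs $1$ and $0$ respectively. Thus $\alpha V_{n-1}(2)=1-2^{1-n}$, $\alpha V^*(2)=1$, and $V_n(3)=V^*(3)=0$.

**Example (4.2).** Let $A=A(0)=\{0,1,2\}$ and $A(1/k)=\{0,1\}$. At $x\in C$:

- action $0$ costs $1-x$ and leads to state $3$;
- action $1$ costs nothing and leads to state $2$;
- action $2$, when admissible, costs nothing and leads to state $3$.

Assumptions (2.1), (2.4) and (3.2a) hold, with $f^*(0)=2$ and $f^*(1/k)=0$. Assumption (3.1) fails, because $V^*(1/k)=1-1/k$ and $V^*(0)=0$. For $k>2^{n-1}$,
$$G_n(1/k,1)=1-2^{1-n}<1-1/k=G_n(1/k,0),$$
so $f_n(1/k)=1$. The convergence is not uniform on $C$.

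**Example (4.3).** Let $A=\{0,1,2,\dots\}$, and $A(x)=A$ for $x\in C$. At $x\in C$:

- action $0$ costs $1$ and leads to state $3$;
- an action $a\ge1$ leads to state $2$ with probability $1/a$, and to state $3$ otherwise. It costs $1-a^{-1}+a^{-2}$ if $x=1/a$, and $a+1$ if not.

The cost and the transition law are locally constant on $\mathbb K$, and the level sets of $c(x,\cdot)$ are finite. Moreover, $G(x,a)>1=G(x,0)$ for $x\in C$ and $a\ge1$. Hence Assumptions (2.1), (2.4) and (3.1) hold, with $f^*\equiv0$ and $V^*=1$ on $C$. For $k>2^{n-1}$, however,
$$G_n(1/k,k)=1+k^{-2}-2^{1-n}k^{-1}<1,$$
so $f_n(1/k)=k$. Again the convergence is not uniform on $C$.

## 5. Remarks on Pointwise Convergence

At a single state, the same proof needs neither assumption of Section 3.

**Corollary (5.1).** *Under Assumptions (2.1) and (2.4) alone, $f_n(x)\to f^*(x)$ for every $x\in X$.*

**Proof.** Repeat the proof of Theorem (3.5) with $C=\{x\}$ and $H=\{x\}\times\{a\in A(x):c(x,a)\le V^*(x)\}$. This set is compact by Assumption (2.1a). The sets $D_n$ are closed in $H$ because $G_n$ is l.s.c. and the state is fixed. $\square$

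**Remark (5.2).** Corollary (5.1) is known in substance, since it also follows from [5, Lemma 3.7]. It contains Theorem (5.6) of [3], without the additional continuity hypotheses made there.

**Remark (5.3).** If $A$ carries the discrete metric, take $\varepsilon=1$ in the proof of Theorem (3.5). Under the hypotheses of that theorem, each compact set $C$ then has a forecast horizon, that is, an integer $N$ such that $f_n=f^*$ on $C$ for all $n\ge N$.
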